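# Curvature flows and randomised thresholds: classification without pinning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary classification on grids and data graphs is often carried out with the Merriman–Bence–Osher (MBO) scheme, which alternately diffuses the labels and thresholds them at $1/2$. The scheme is meant to follow mean curvature flow, the gradient flow of the perimeter. On a graph it can do so only for large time steps: for small steps the labels stop changing. This defect is known as pinning.

We show that randomising the threshold removes pinning. In each step, all vertices use one random level, which is almost uniform on $(0,1)$ and slightly tilted to keep the accumulated displacement small. The resulting binary scheme converges to the deterministic, weighted mean curvature flow, with an error bound that is valid through singularities. The diffusion step need only be reversible and close in total variation to an isotropic kernel. No relation between this error and the step size is required. On a grid of width $1/N$, we obtain convergence for all step sizes $N^{-2}\ll h\ll1$. On random geometric graphs with $n$ vertices, we obtain it as soon as the degree is much larger than $\log n$, even for steps at which MBO cannot change a single label. For local voting on a grid, we prove that our condition is optimal among all choices of thresholds.

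## 1 Introduction

A common principle in classification and image segmentation is that the boundary between two classes should be short and should pass through regions with few data points. This leads to minimising a weighted perimeter, or a Ginzburg–Landau energy that approximates it. The associated gradient flows are mean curvature flow and the Allen–Cahn equation. The MBO scheme [20] is a splitting method for these flows. It is popular on data graphs [19] because a step consists of one linear operation and one comparison per vertex.

On a discrete space, both MBO and Allen–Cahn freeze when their parameters are small [13]. Latz [16] proposed a randomised splitting, in which diffusion and thresholding act for exponentially distributed times. He showed that fast switching recovers the discrete Allen–Cahn flow on a fixed graph. When the interface parameter is small, however, every binary labelling is a stationary point of that flow. This raises a further question: can a randomised thresholding follow the *continuum* gradient flow in regimes where the deterministic scheme does not move at all? We show that it can, if the level of the thresholding is randomised instead of its duration.

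### 1.1 Problem setting and motivation

**Thresholding and pinning.** Let $K$ be a Markov operator that averages over distances of order $r$, and let $h:=r^2$ be the corresponding time step. We study iterations
$$u_{k+1}=\mathbf 1[Ku_k>U_{k+1}]\qquad(k=0,1,\dots),\tag{1.1}$$
where $u_k$ takes values in $\{0,1\}$ and $U_{k+1}\in(0,1)$ is the same at all points. The MBO scheme is the case $U_k\equiv1/2$.

In one step, curvature should move the interface by a distance of order $h$. If the graph operator $K$ differs from an isotropic convolution by $\kappa$ in total variation, the interface may be misplaced by $\kappa\sqrt h$. A step-by-step consistency argument therefore asks for $\kappa\ll\sqrt h$. The obstruction is real. For example, if $P$ is a stochastic matrix and $\tau<\log2$, then the diagonal entries of $K=e^{\tau(P-\mathrm{Id})}$ exceed $1/2$, and MBO fixes every labelling.

**Why randomise?** If $U_{k+1}$ is uniform, the conditional mean of $u_{k+1}$ is exactly $Ku_k$. The rounding is then unbiased on every graph. The price is that the interface jumps by a distance of order $\sqrt h$ in each step, and these jumps add up to a noise of order one.

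To leading order, the jump is a known function of $U_{k+1}$ alone. We can therefore record the sum of the jumps in one real number and steer it towards zero by a small tilt of the law of $U_{k+1}$. The difficulty is to show that this steering removes the noise without bringing back the bias. It changes the law of the whole trajectory substantially, and the error in a single step remains much larger than the motion we want to compute.

### 1.2 Contributions and outline

Our results are as follows.

- We give an explicit rule for the thresholds in (1.1), with one additional parameter $\delta>0$. The rule does not depend on the labels, so the scheme remains binary and monotone.
- We prove that the scheme follows weighted level set mean curvature flow up to a margin of order $\delta\log(1/\delta)$, whenever $\kappa\le\delta^2$ and $r\le\delta^3$ (Theorem 5.2). Thus the condition $\kappa\ll\sqrt h$ is replaced by $\kappa\to0$. No regularity of the flow is assumed.
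- We deduce convergence on random geometric graphs down to the connectivity scale, and on grids whenever the kernel is much wider than the mesh (Propositions 6.1 and 6.2).
- We show that the latter condition is necessary for local voting, whatever thresholds are used (Proposition 6.3).

Section 2 introduces the flow and the algorithm and discusses earlier work. In Section 3 we estimate the generator of the algorithm and construct test functions. Section 4 controls the accumulated displacement, and Section 5 contains the convergence theorem. We treat graphs and grids in Section 6 and conclude in Section 7.

## 2 Classification by curvature flow

Let $\mathbb T:=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. We identify functions on $\mathbb T$ with periodic functions, write $|x-y|$ for the distance on $\mathbb T$, and write $|A|$ for Lebesgue measure. Unmarked integrals are Lebesgue integrals over $\mathbb T$. A *labelling* is a Borel function $u:\mathbb T\to\{0,1\}$.

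We fix a smooth weight $\mu>0$ and set $b:=\nabla\log\mu$ and $\Delta_\mu:=\Delta+b\cdot\nabla$. The gradient flow of the $\mu$-weighted perimeter has the level set formulation
$$\partial_tw=\Delta_\mu w-\frac{\nabla^2w[\nabla w,\nabla w]}{|\nabla w|^2}\quad(t>0),\qquad w(0,\cdot)=w_0.\tag{2.1}$$
The two classes at time $t$ are $\{w(t,\cdot)>0\}$ and $\{w(t,\cdot)<0\}$. We use the following standard facts; see [2, 3, 11, 14] and, for the weighted equation, [17, Section 4].

**(V1)** For continuous $w_0$, (2.1) has a unique continuous viscosity solution, and the comparison principle holds. The functions $-w$ and $w+c$ also solve the equation. If $w_0\in C^2$, comparison with $w_0\pm Ct$ shows that $w$ is Lipschitz in time, with a constant depending only on $d$, $\mu$ and $\|w_0\|_{C^2}$.

**(V2)** For $c\in\mathbb R$, the function $\mathbf 1[w\le c]$ is a viscosity subsolution. That is, if $\chi$ is smooth and $\mathbf 1[w\le c]-\chi$ has a local maximum at a point with $t>0$, then at this point
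$$\partial_t\chi\le\Delta_\mu\chi-\nabla^2\chi[\nu,\nu]$$
for some $\nu$ with $|\nu|\le1$, where $\nu=\nabla\chi/|\nabla\chi|$ if $\nabla\chi\ne0$.

Next, we describe the diffusion step. We fix a random vector $Z\in\mathbb R^d$ whose law is invariant under orthogonal maps and dominates a positive multiple of Lebesgue measure on the unit ball. We assume $\mathbb E Z_1^2=2$ and $\mathbb Ee^{2|Z|}<\infty$. For $r>0$, let $G(x,\mathrm dy)$ be the law of $x+rZ$ on $\mathbb T$. We call a kernel $B(x,\mathrm dy)$ *symmetric* if the measure $B(x,\mathrm dy)\,\mathrm dx$ is symmetric in $x$ and $y$.

**Definition 2.1.** A Markov kernel $K$ on $\mathbb T$ is *$(r,\kappa)$-consistent* if there is a Borel function $m>0$ such that $m(x)K(x,\mathrm dy)$ is symmetric and
$$\sup_x|m(x)-\mu(x)|\le\kappa,\qquad\sup_x\int e^{|x-y|/r}\,|K-G|(x,\mathrm dy)\le\kappa.$$

Graphs fit this definition once each vertex is identified with a cell in $\mathbb T$; see Section 6. Note that $(K-\mathrm{Id})/h$ need not approximate $\Delta_\mu$ pointwise. Its drift may be as large as $\kappa/r$, which we allow to diverge.

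### 2.1 The stochastic approximation

Define
$$Q(a):=\inf\{z:\mathbb P(Z_1>z)\le a\}\quad(0<a<1),\qquad\Lambda(\gamma):=\mathbb Ee^{\gamma Z_1}.$$
The function $Q$ is non-increasing and maps the uniform distribution to the law of $Z_1$. If $K=G$, one step of (1.1) with threshold $a$ moves the boundary of a half-space outwards by $rQ(a)$. The function $\Lambda$ is even, and $\Lambda(\gamma)=1+\gamma^2+O(\gamma^4)$.

> **Algorithm 1 (randomised thresholds).**
> **Input:** a labelling $u_0$, a kernel $K$ of width $r$, and $\delta>0$.
> Set $R_0:=0$ and $s:=r/\delta$. For $k=0,1,\dots$:
> 1. Set $\beta_k:=-\frac s2\operatorname{sgn}(R_k)$, where $\operatorname{sgn}(0)=0$.
> 2. Given the past, draw $U_{k+1}\in(0,1)$ with density $e^{\beta_kQ}/\Lambda(\beta_k)$.
> 3. Set $u_{k+1}:=\mathbf 1[Ku_k>U_{k+1}]$ and $R_{k+1}:=R_k+rQ(U_{k+1})$.

We call $R_k$ the *offset* and write $\mathcal F_k:=\sigma(U_1,\dots,U_k)$.

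**Remark 2.2.** We have $Q(1-a)=-Q(a)$ for almost every $a$. Hence $(1-u_k,1-U_k,-R_k)$ follows the same algorithm, with $\ge$ in place of $>$. At each point a tie has probability zero, so all estimates below also hold for this process.

We close the section with a discussion of related work. Convergence of MBO in continuous space is due to Evans [9] and Barles and Georgelin [1]. On planar grids, Misiats and Yip [21] prove convergence for mesh width $h^\gamma$ with $\gamma>1$, and study anisotropic and frozen regimes on coarser meshes. Laux and Lelmi [17] treat random geometric graphs of radius $\varepsilon$ on manifolds. They require $\varepsilon\lesssim h^{3/2}$, with $h$ above a negative power of $\log n$, and expect $\varepsilon\ll h$ to be the sharp condition for MBO. Our results apply at $h\asymp\varepsilon^2$. Laux and Ullrich [18] prove convergence of the median filter on point clouds that are dense enough for pointwise control of the sampling error. Existing remedies for pinning refine the mesh [24] or replace binary labels by real-valued functions [8]; see also [15] on continuous median filters.

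With independent uniform thresholds, (1.1) is the *evolving set process* of Morris and Peres [22], which is related to the duality of Diaconis and Fill [5]. The unbiasedness of this process, and the idea that its fluctuations measure a perimeter, come from [22]. Coulibaly-Pasquier and Miclo [4] study a continuum counterpart, which is a stochastic curvature flow. Noise that is constant in space has been used to select among non-unique curvature flows [6, 25], and smoothing a threshold by an auxiliary signal is known in control theory as dithering [26]. To the best of our knowledge, the steered scheme and its deterministic limit are new.

## 3 The generator and test functions

Throughout Sections 3–5, $K$ is $(r,\kappa)$-consistent, $\delta$ is sufficiently small, and
$$\kappa\le\delta^2,\qquad r\le\delta^3.\tag{3.1}$$
We abbreviate $\ell:=\log(1/\delta)$ and $\eta:=\delta^2\ell$. Then
$$s\le\delta^2,\qquad h=s^2\delta^2,\qquad\eta s^2=h\ell.$$
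In this section, constants $C$ depend only on $d$, $\mu$ and the law of $Z$.

Let $\mathcal V$ be the set of functions $g\ge0$ with $g(y)\le e^{|x-y|/\delta}g(x)$ for all $x,y$. Let $H:=e^{\delta^2\Delta}$. Differentiating the Gaussian kernel shows that, for $g\in\mathcal V$, the function $v=Hg$ satisfies
$$v\in\mathcal V,\qquad C^{-1}g\le v\le Cg,\qquad\delta|\nabla v|\le v,\qquad\delta^j|\nabla^jv|\le Cv\quad(j=2,3).\tag{3.2}$$

We will test the labels against a weight $v$ that is exponentially small where the label $1$ is correct. The aim is to show that $e^{-R_k/\delta}\int u_kvm$ is almost a supermartingale.

### 3.1 A non-local perimeter

For a labelling $u$ and $v\in\mathcal V$, we set
$$M:=\int uvm,\qquad q(x):=\frac1{|B_r|}\int_{B_r}|u(x+y)-u(x)|\,\mathrm dy,\qquad\mathcal P:=\int vq,$$
where $B_r\subset\mathbb R^d$ is the centred ball of radius $r$. The quantity $\mathcal P/r$ is a weighted perimeter. It will control the errors caused by the graph.

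**Lemma 3.1.** *The following hold.*

*(i) If $B\ge0$ is a symmetric kernel and $\sup_x\int e^{|x-y|/(2r)}B(x,\mathrm dy)\le a$, then*
$$\iint v(x)|u(y)-u(x)|\,B(x,\mathrm dy)\,\mathrm dx\le Ca\mathcal P.$$

*(ii) We have $\mathcal P\le C\int v\,Gu\,(1-Gu)$.*

*(iii) If $v\le1$ and $M\le\delta^{3d+2}$, then $s^2\int uv^3m\le hM+Cs\delta^2\mathcal P$.*

**Proof.** Let $|y|\le r$. Averaging the triangle inequality over the intersection of $x+B_r$ and $x+y+B_r$ gives
$$|u(x+y)-u(x)|\le C\big(q(x)+q(x+y)\big).\tag{3.3}$$

(i) Let $\bar u(x)$ be the mean of $u$ over $x+B_r$, so that $|u-\bar u|\le q$. By (3.3),
$$|\bar u(x+y)-\bar u(x)|\le Cr^{-d}\int_{x+B_{2r}}q\qquad(|y|\le r).$$
We split a general $y$ into $\lceil|y|/r\rceil$ equal pieces. All the resulting balls lie in $x+B_{|y|+2r}$. Thus
$$|u(x+y)-u(x)|\le q(x)+q(x+y)+Ce^{|y|/(2r)}\hat q(x),$$
where $\hat q(x):=r^{-d}\int_{\mathbb R^d}e^{-|z|/(4r)}q(x+z)\,\mathrm dz$. Since $v\in\mathcal V$ and $s\le1/8$, we have $\int v\hat q\le C\mathcal P$. The first and third terms therefore contribute at most $Ca\mathcal P$. So does the second, by $v(x)\le e^{|y|/(2r)}v(x+y)$ and the symmetry of $B$.

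(ii) If $Z'$ is an independent copy of $Z$, then
$$2\,Gu(x)(1-Gu(x))=\mathbb E|u(x+rZ)-u(x+rZ')|\ge\frac1{Cr^{2d}}\iint_{(x+B_r)^2}|u(y)-u(y')|\,\mathrm dy\,\mathrm dy'.$$
Now integrate against $v$. A pair with $|y-y'|\le r$ is counted for a set of points $x$ of volume at least $r^d/C$, and $v(x)\ge v(y)/e$ on this set.

(iii) The set $\{v\le\delta\}$ contributes at most $s^2\delta^2M=hM$. If $v(x)>\delta$, then
$$\int_{x+B_{\delta^3}}u\le CM/\delta\le\tfrac12|B_{\delta^3}|.$$
Hence $u(x)$ is at most twice the mean of $|u(x+y)-u(x)|$ over $y\in B_{\delta^3}$. We split such a $y$ into $\lceil\delta^3/r\rceil\le2\delta^2/s$ pieces and apply (3.3). This gives $\int v|u(\cdot+y)-u|\le C(\delta^2/s)\mathcal P$, and the claim follows from $v^3\le v$. $\square$

### 3.2 The generator

Set $\mathcal L:=\Delta_\mu-\delta^{-2}$. The next estimate is the central step of the proof. It holds for every labelling, however irregular.

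**Proposition 3.2.** *Let $u$ be a labelling and $v=Hg$ with $g\in\mathcal V$. Let $|\beta|\le s/2$ and $\theta:=1-2\beta/s$. If $U$ has density $e^{\beta Q}/\Lambda(\beta)$, then*
$$\mathbb E\Big[e^{-sQ(U)}\int\mathbf 1[Ku>U]\,vm\Big]\le\int u\,(v-\theta h\mathcal Lv)\,m+Ch\ell M-s\eta\mathcal P.\tag{3.4}$$

**Proof.** Denote the left-hand side by $\mathcal E$. Let $\gamma:=s-\beta$ and $J:=\int u\operatorname{div}(\mu\nabla v)$. Then
$$\gamma=\tfrac s2(1+\theta)\in[\tfrac s2,\tfrac{3s}2],\qquad\gamma^2-\beta^2=\theta s^2,\qquad h|J|\le Cs^2M.\tag{3.5}$$
Let $\psi$ be the projection of $\mathbb R$ onto $[-2\ell,2\ell]$, and put
$$I(p):=\int_0^p\psi(Q(a))\,\mathrm da,\qquad A:=\int v\,I(Gu)\,\mu.$$
The function $I$ is concave and $2\ell$-Lipschitz, with $I(0)=I(1)=0$ and $I(1/2)\ge1/C$. So $I(p)\ge p(1-p)/C$, and Lemma 3.1(ii) gives
$$\mathcal P\le CA.\tag{3.6}$$

*1. Averaging over the threshold.* By Fubini's theorem,
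$$\mathcal E=\frac1{\Lambda(\beta)}\int v(x)m(x)\int_0^{Ku(x)}e^{-\gamma Q(a)}\,\mathrm da\,\mathrm dx.$$
For $a<a'$ we have $e^{-\gamma Q(a')}-e^{-\gamma Q(a)}\ge\gamma e^{-2\gamma\ell}\big(\psi(Q(a))-\psi(Q(a'))\big)$. Hence, for $p\in[0,1]$,
$$p\Lambda(\gamma)-\int_0^pe^{-\gamma Q}=\int_0^p\!\!\int_p^1\big(e^{-\gamma Q(a')}-e^{-\gamma Q(a)}\big)\,\mathrm da'\,\mathrm da\ge\gamma e^{-2\gamma\ell}I(p).$$
Using the symmetry of $mK$, the expansion of $\Lambda$ and (3.5), we obtain
$$\mathcal E\le(1+\theta s^2+Cs^3)\int u\,(Kv)\,m-(1-C\eta)\gamma\int v\,I(Ku)\,m.\tag{3.7}$$

*2. The linear term.* Again by symmetry,
$$\int u\,(Kv-v)\,m=-\frac12\iint\big(u(y)-u(x)\big)\big(v(y)-v(x)\big)\,m(x)K(x,\mathrm dy)\,\mathrm dx.\tag{3.8}$$
We compare $mK$ with the symmetric kernel $G_\mu(x,\mathrm dy):=\frac12(\mu(x)+\mu(y))G(x,\mathrm dy)$. The kernel $B':=|mK-G_\mu|$ is symmetric, and
$$\int e^{|x-y|/r}B'(x,\mathrm dy)\le C(\kappa+r)\le C\delta^2.$$
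Moreover, $|v(y)-v(x)|\le Cs\,e^{|x-y|/(2r)}v(x)$. By Lemma 3.1(i) for the kernel $e^{|x-y|/(2r)}B'$, replacing $mK$ by $G_\mu$ changes the right-hand side of (3.8) by at most $Cs\delta^2\mathcal P$. After this replacement, it equals
$$\int u(x)\,\mathbb E\Big[\frac{\mu(x)+\mu(x+rZ)}2\big(v(x+rZ)-v(x)\big)\Big]\mathrm dx=hJ+O(s^3M).$$
Here we used Taylor's formula, (3.2), $\mathbb EZ=0$ and $\mathbb EZZ^T=2\,\mathrm{Id}$. Thus
$$\int u\,(Kv)\,m\le M+hJ+Cs^3M+Cs\delta^2\mathcal P.\tag{3.9}$$

*3. Replacing $K$ by $G$ in the non-linear term.* Both kernels have mass one, so
$$|Ku-Gu|(x)\le\int|u(y)-u(x)|\,|K-G|(x,\mathrm dy).$$
The kernel $m|K-G|$ is bounded by the symmetric kernel $B'+C(\kappa+|x-y|)G$. Lemma 3.1(i) therefore gives $\int v|Ku-Gu|\,m\le C\delta^2\mathcal P$. The Lipschitz bound on $I$, the bound $|m-\mu|\le\delta^2$ and (3.6) now yield
$$\int v\,I(Ku)\,m\ge(1-C\eta)A.\tag{3.10}$$

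*4. A sharp lower bound on $A$.* Let $\nu$ be a unit vector. The event $\{u(x+rZ)=1\}$ has probability $Gu(x)$. Among all events of this probability, the integral of $\psi(\nu\cdot Z)$ is largest on an upper tail. Since $\nu\cdot Z$ has the law of $Z_1$,
$$\mathbb E\big[u(x+rZ)\,\psi(\nu\cdot Z)\big]\le I(Gu(x)).$$
The variable $\nu\cdot Z-\psi(\nu\cdot Z)$ is centred. Maximising over $\nu$, we find
$$\big|\mathbb E[u(x+rZ)Z]\big|\le I(Gu(x))+\mathbb E\big[|u(x+rZ)-u(x)|\,|Z|\,\mathbf 1[|Z|>2\ell]\big].$$
We multiply by $\mu v\ge\delta|\mu\nabla v|$ and integrate. Lemma 3.1(i) applies to the last term, with $a=\mathbb E\big[|Z|e^{|Z|/2}\mathbf 1[|Z|>2\ell]\big]\le C\delta^2$. Hence
$$\begin{aligned}A+C\delta^2\mathcal P&\ge-\delta\int(\mu\nabla v)(x)\cdot\mathbb E[u(x+rZ)Z]\,\mathrm dx\\&=-\delta\int u(y)\,\mathbb E\big[Z\cdot(\mu\nabla v)(y-rZ)\big]\,\mathrm dy\\&=2r\delta J+O(s^2M),\end{aligned}$$
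where the last line is Taylor's formula. We multiply by $s$ and use (3.5) and (3.6) to get
$$sA\ge2hJ-C\delta^2s^2M.\tag{3.11}$$

*5. Conclusion.* Insert (3.9) and (3.10) into (3.7), and add $s\eta\mathcal P$ to both sides. By (3.6), all terms containing $\mathcal P$ on the right are at most $C\eta\gamma A$. Therefore
$$\mathcal E+s\eta\mathcal P\le(1+\theta s^2)M+hJ+Cs^3M-(1-C\eta)\gamma A.$$
By (3.5) and (3.11), the last term is at most $-(1+\theta)hJ+C\eta s^2M$. It follows that
$$\mathcal E+s\eta\mathcal P\le M-\theta h(J-\delta^{-2}M)+Ch\ell M.$$
Finally, $|J-\int u\,(\Delta_\mu v)\,m|\le C\kappa\delta^{-2}M\le CM$. This proves (3.4). $\square$

Observe that the tilt enters the right-hand side of (3.4) only through the factor $\theta$. Steering the offset thus amounts to a change of time.

### 3.3 Test functions from the level set flow

Let $w$ solve (2.1) and fix $c\in\mathbb R$. We define
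$$F_t:=\{w(t,\cdot)\le c\},\qquad D_t:=\operatorname{dist}(\cdot,F_t),\qquad g_t:=\operatorname{sech}(D_t/\delta),\qquad v_t:=Hg_t.$$
If $F_t$ is empty, we read $g_t$ and $D_tg_t$ as zero. Then $g_t\in\mathcal V$ and $v_t\le1$. Since $\{w\le c\}$ is closed, $g$ is upper semicontinuous in $(t,x)$. The next lemma adapts the distance function argument of Evans, Soner and Souganidis [10].

**Lemma 3.3.** *In the viscosity sense on $(0,\infty)\times\mathbb T$,*
$$\partial_tg\le\mathcal Lg+2\delta^{-2}g^3+C\delta^{-1}Dg.$$

**Proof.** Let a smooth function $\chi$ touch $g$ from above at $(t_0,x_0)$. If $F_{t_0}$ is empty, then $g$ vanishes nearby and the claim is immediate. Otherwise we work in $\mathbb R^d$, let $y_0\in F_{t_0}$ be a nearest point to $x_0$, and set $z_0:=x_0-y_0$.

For $(t,y)$ near $(t_0,y_0)$ with $y\in F_t$, we have
$$\chi(t,y+z_0)\ge g_t(y+z_0)\ge\operatorname{sech}(|z_0|/\delta)=\chi(t_0,x_0).$$
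So (V2) applies to $\chi(\cdot,\cdot+z_0)$ at $(t_0,y_0)$. It gives
$$\partial_t\chi\le\Delta\chi+b(y_0)\cdot\nabla\chi-\nabla^2\chi[\nu,\nu]\qquad\text{at }(t_0,x_0).$$
Furthermore, $\chi(t_0,\cdot)$ touches the smooth function $\operatorname{sech}(|\cdot-y_0|/\delta)$ from above at $x_0$. Since $\operatorname{sech}''=\operatorname{sech}-2\operatorname{sech}^3$, we obtain
$$|\nabla\chi|\le\delta^{-1}g,\qquad\nabla^2\chi[\nu,\nu]\ge\delta^{-2}(g-2g^3).$$
Indeed, $\nu=-z_0/|z_0|$ if $z_0\ne0$, whereas $g=1$ and $\nabla^2\chi\ge-\delta^{-2}\mathrm{Id}$ if $z_0=0$. The claim follows from $|b(y_0)-b(x_0)|\le C|z_0|$. $\square$

We need a discrete-time version of this inequality. Some care is required, because $g_t$ can jump downwards when a component of $F_t$ disappears.

**Lemma 3.4.** *For $t\ge0$, $\sigma\in[0,2h]$ and $a\ge1$, we have $v_{t+\sigma}\le Cv_t$ and*
$$v_{t+\sigma}-\sigma\mathcal Lv_{t+\sigma}\le v_t+Cs^2v_{t+\sigma}^3+Ch(av_t+e^{-a}).\tag{3.12}$$

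**Proof.** 1\. The diffusion with generator $\Delta_\mu$ has bounded drift, and $\sigma\le\delta^2$. As $g_t\in\mathcal V$, this implies $e^{\sigma\Delta_\mu}(g_t^j)\le Cg_t^j$ for $j=1,3$.

Since $g\le1$ and $\mathbb T$ has finite diameter, Lemma 3.3 gives $\partial_tg\le\Delta_\mu g+C\delta^{-2}g$. Comparison with the classical solution of this linear equation shows $g_{t+\sigma}\le Cg_t$, which proves the first claim.

We insert this bound into the last two terms in Lemma 3.3, using the elementary inequality $z\operatorname{sech}z\le a\operatorname{sech}z+e^{-a}$. A second comparison gives
$$g_{t+\sigma}\le\bar g_\sigma+CE,\qquad\text{where }\bar g_\sigma:=e^{\sigma\mathcal L}g_t\le Cg_t,\quad E:=s^2g_t^3+h(ag_t+e^{-a}).$$

2\. Let $\varphi$ be the Gaussian density with $Hf=\varphi*f$, and let $\omega(z):=1+|z|^2/\delta^2$. After integration by parts, the operators
$$\mathcal LH,\qquad H\mathcal L^2,\qquad H\mathcal L-\mathcal LH$$
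have integral kernels bounded in modulus by $C\delta^{-2}\omega\varphi$, $C\delta^{-4}\omega^2\varphi$ and $C\omega\varphi$, respectively. For the commutator, this uses that $b$ is Lipschitz. Convolution with $\omega^2\varphi$ increases $g_t$ and $E$ by at most a constant factor. From
$$H\bar g_\sigma-\sigma H\mathcal L\bar g_\sigma=v_t-\int_0^\sigma\sigma'H\mathcal L^2\bar g_{\sigma'}\,\mathrm d\sigma'$$
and $s^4\le h$, we therefore obtain
$$(1-\sigma\mathcal L)H\bar g_\sigma\le v_t+C(s^4+h)g_t\le v_t+CE.$$

3\. The function $f:=\bar g_\sigma-g_{t+\sigma}$ satisfies $f_+\le Cg_t$ and $f_-\le CE$. The kernel of $(1-\sigma\mathcal L)H$ is at most $C\omega\varphi$ and at least
$$(1-Cs^2\omega)\varphi\ge-C^2s^4\omega^2\varphi.$$
Hence $(1-\sigma\mathcal L)Hf\ge-CE$. Together with step 2, this gives
$$(1-\sigma\mathcal L)v_{t+\sigma}\le v_t+CE.$$
By (3.2), this proves (3.12) at points where $v_t\le2v_{t+\sigma}$. At all other points, the left-hand side of (3.12) is at most $(1+Cs^2)v_{t+\sigma}\le v_t$. $\square$

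## 4 Longtime behaviour of the offset

Proposition 3.2 suggests evaluating the test functions along the random clock
$$t_0:=0,\qquad t_{k+1}:=t_k+\theta_kh,\qquad\theta_k:=1-2\beta_k/s=1+\operatorname{sgn}(R_k).$$
Note that $t_{k+1}$ is $\mathcal F_k$-measurable. We show that, over $T/h$ steps, the offset stays small and the clock stays close to $kh$. From now on, constants and the required smallness of $\delta$ may also depend on $T>0$ and $p\ge1$.

**Lemma 4.1.** *With probability at least $1-\delta^p$,*
$$|R_k|+|t_k-kh|\le C\delta\ell\qquad(0\le kh\le T).$$

**Proof.** 1\. We have $\mathbb E[e^{\pm(R_{k+1}-R_k)/\delta}\mid\mathcal F_k]=\Lambda(\beta_k\pm s)/\Lambda(\beta_k)$. This equals $1$ if $\pm R_k>0$, and is at most $1+Cs^2$ otherwise. Hence
$$\mathbb E[\cosh(R_{k+1}/\delta)\mid\mathcal F_k]\le\cosh(R_k/\delta)+Cs^2.$$
Since $s^2T/h=T\delta^{-2}$, optional stopping gives
$$\mathbb P\Big(\max_{kh\le T}|R_k|\ge y\delta\Big)\le C\delta^{-2}e^{-y}\qquad(y>0).$$

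2\. Let $\lambda:=r(\log\Lambda)'(s/2)$, so that $\lambda\ge h/(2\delta)$. The process
$$Y_k:=R_k+\lambda\sum_{j<k}\operatorname{sgn}(R_j)$$
is a martingale. Expanding $\log\Lambda$ at $\beta_k$ shows that $\mathbb E[e^{\pm(Y_{k+1}-Y_k)}\mid\mathcal F_k]\le e^{Ch}$. Thus $\mathbb P(\max_{kh\le T}|Y_k|\ge y)\le Ce^{-y}$. Moreover,
$$|t_k-kh|=\frac h\lambda|Y_k-R_k|\le2\delta(|Y_k|+|R_k|).$$
The choice $y=(p+3)\ell$ in both steps completes the proof. $\square$

## 5 Approximation properties

We first combine the estimates of Section 3. Let $M_k:=\int u_kv_{t_k}m$.

**Lemma 5.1.** *There is a constant $C_1$, depending only on $d$, $\mu$ and the law of $Z$, such that for every $a\ge\ell$, on the event $\{M_k\le\delta^{3d+3}\}$,*
$$\mathbb E\big[e^{-(R_{k+1}-R_k)/\delta}M_{k+1}\mid\mathcal F_k\big]\le(1+C_1ha)M_k+C_1he^{-a}.$$

**Proof.** We apply Proposition 3.2 conditionally on $\mathcal F_k$, with $u=u_k$, $v=v_{t_{k+1}}$ and $\beta=\beta_k$. By Lemma 3.4 with $\sigma=\theta_kh$, we have $M\le CM_k\le\delta^{3d+2}$, and the conditional expectation is at most
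$$M_k+Ch(aM_k+e^{-a})+Cs^2\int uv^3m-s\eta\mathcal P.$$
By Lemma 3.1(iii), the cubic term is at most $ChM_k+Cs\delta^2\mathcal P$. Finally, $Cs\delta^2\mathcal P\le s\eta\mathcal P$, because $\ell$ is large. $\square$

We can now prove the main result.

**Theorem 5.2.** *Let $w_0\in C^2(\mathbb T)$, let $w$ solve (2.1), and let $T>0$ and $p\ge1$. There are $C,\delta_0>0$, depending only on $d$, $\mu$, the law of $Z$, $\|w_0\|_{C^2}$, $T$ and $p$, with the following property.*

*Let $K$ be $(r,\kappa)$-consistent, let $h=r^2$, and suppose that*
$$\max\{\kappa^{1/2},r^{1/3}\}\le\delta\le\delta_0,\qquad\mathbf 1[w_0>\delta]\le u_0\le\mathbf 1[w_0>-\delta].$$
*Then, with probability at least $1-\delta^p$, the output of Algorithm 1 satisfies*
$$\Big|\Big\{x:\ |w(kh,x)|\ge C\delta\log\tfrac1\delta,\ \ u_k(x)\ne\mathbf 1[w(kh,x)>0]\Big\}\Big|\le\delta^p\qquad\text{for all }kh\le T.$$

**Proof.** We may assume $p\ge3d+2$. Let $C_2$ be the constant in Lemma 4.1 for the exponent $p+1$. Define
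$$a_k:=(2C_2+2p+2)\,\ell\,e^{2C_1(T-kh)}.$$
For $kh\le T$ we have $a_k\ge\ell$ and $a_{k+1}\le a_k-C_1ha_k$. We use the test functions of Section 3.3 at the level
$$c:=-\delta-(1+\|\nabla w_0\|_\infty)\,\delta a_0.$$
Then $|c|\le C\delta\ell$, and $D_0\ge\delta a_0$ on $\{u_0=1\}$. Hence the process
$$X_k:=e^{a_k-R_k/\delta}M_k$$
satisfies $X_0\le C$.

Let $\zeta$ be the first $k$ for which $M_k>\delta^{p+1}$ or $|R_k|>C_2\delta\ell$. On $\{k<\zeta\}$, Lemma 5.1 with $a=a_k$ gives
$$\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k+C_1he^{-R_k/\delta}\le X_k+C_1h\delta^{-C_2}.$$
Summing over $k$, we obtain $\mathbb EX_{\zeta\wedge\lfloor T/h\rfloor}\le C\delta^{-C_2}$. If $\zeta h\le T$ and $|R_\zeta|\le C_2\delta\ell$, then
$$X_\zeta\ge\delta^{-(2C_2+2p+2)}\,\delta^{C_2}\,\delta^{p+1}=\delta^{-C_2-p-1}.$$
By Markov's inequality, this event has probability at most $C\delta^{p+1}$. Together with Lemma 4.1, it follows that, with probability at least $1-C\delta^{p+1}$,
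$$M_k\le\delta^{p+1}\quad\text{and}\quad|t_k-kh|\le C_2\delta\ell\qquad(kh\le T).$$
On this event, the Lipschitz continuity of $w$ in time gives $\{w(kh,\cdot)\le-C\delta\ell\}\subset F_{t_k}$. Since $v_{t_k}\ge1/C$ on $F_{t_k}$, we conclude that
$$\big|\{u_k=1\}\cap\{w(kh,\cdot)\le-C\delta\ell\}\big|\le C\delta^{p+1}.$$
By Remark 2.2, the same argument applies to $1-u_k$ and $-w$. We add the two bounds and decrease $\delta_0$. $\square$

The theorem yields convergence for all continuous initial data. It also shows that the randomness can be fixed once and for all.

**Corollary 5.3.** *Let $K_n$ be $(r_n,\kappa_n)$-consistent with $r_n,\kappa_n\to0$. Set $h_n=r_n^2$, and choose $\delta_n\to0$ with $\delta_n\ge\max\{\kappa_n^{1/2},r_n^{1/3}\}$. Let $w_0$ be continuous and $u^n_0=\mathbf 1[w_0^n>0]$, where the Borel functions $w_0^n$ converge uniformly to $w_0$. Then, for all $\alpha,T>0$,*
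$$\max_{kh_n\le T}\int_{\{|w(kh_n,\cdot)|\ge\alpha\}}\big|u^n_k-\mathbf 1[w(kh_n,\cdot)>0]\big|\longrightarrow0\quad\text{in probability}.$$
*If $|\{w(t,\cdot)=0\}|=0$ for all $t\le T$, this also holds for $\alpha=0$. Moreover, one can fix a deterministic threshold sequence for each $n$ such that these limits hold for all such initial data and all $T$.*

**Proof.** Fix a countable set of smooth functions that is dense in $C(\mathbb T)$. From it, choose $w_0^\pm$ with $\alpha/4\le\pm(w_0^\pm-w_0)\le\alpha/2$. By (V1), the corresponding solutions satisfy $|w^\pm-w|\le\alpha/2$. For large $n$,
$$\mathbf 1[w_0^->0]\le u_0^n\le\mathbf 1[w_0^+>0].$$
This order is preserved when all three labellings are updated with the same thresholds. The first claim therefore follows from Theorem 5.2 applied to $w_0^\pm$.

The function $t\mapsto|\{|w(t,\cdot)|\le\alpha\}|$ is upper semicontinuous. Under the additional assumption, it decreases to zero as $\alpha\downarrow0$, and it does so uniformly on $[0,T]$ by Dini's theorem. This gives the second claim.

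Finally, enumerate the pairs consisting of a function from the dense set and an integer $T$. For each $j$ and all large $n$, the conclusion of Theorem 5.2 with $p=1$ holds for the first $j$ pairs simultaneously with positive probability. Let $j$ grow sufficiently slowly with $n$, and pick one such realisation of the thresholds for each $n$. $\square$

## 6 Illustrations

We now verify Definition 2.1 for the usual discretisations. As in [12], we identify graph functions with piecewise constant functions. Let $P$ be a stochastic matrix with $m_iP_{ij}=m_jP_{ji}$, and let $(V_i)$ be a partition of $\mathbb T$ into cells, one for each vertex. For $x\in V_i$, we set
$$K(x,\mathrm dy):=\sum_jP_{ij}\frac{\mathbf 1[y\in V_j]}{|V_j|}\,\mathrm dy,\qquad m(x):=\frac{m_i}{|V_i|}.\tag{6.1}$$
Then $mK$ is symmetric. On functions that are constant on cells, $K$ acts as $P$, and $e^{\tau(K-\mathrm{Id})}$ acts as $e^{\tau(P-\mathrm{Id})}$. Thus Algorithm 1 runs on the graph itself, and the cells appear only in the analysis.

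### 6.1 Random geometric graphs

Let $x_1,x_2,\dots$ be independent samples from a smooth positive density $\rho$ on $\mathbb T$. For $i,j\le n$, let
$$W_{ij}:=\mathbf 1[|x_i-x_j|\le\varepsilon],\qquad d_i:=\sum_jW_{ij},\qquad P_{ij}:=W_{ij}/d_i.$$
With this matrix, (1.1) is a *local vote*: a vertex takes the label $1$ if the share of its neighbours with that label exceeds the current threshold.

**Proposition 6.1.** *Let $\varepsilon=\varepsilon_n\to0$ and $n\varepsilon^d/\log n\to\infty$. Almost surely, for large $n$, each of the following operators is $(r,\kappa)$-consistent with $\mu=\rho^2$ and*
$$\kappa=C\varepsilon+C\Big(\frac{\log n}{n\varepsilon^d}\Big)^{1/(d+2)}.$$

*(i) The matrix $P$, with $r^2=\varepsilon^2/(2d+4)$ and $Z$ uniform on the ball of radius $\sqrt{2d+4}$.*

*(ii) The matrix $e^{\tau(P-\mathrm{Id})}$ for any fixed $\tau>0$, with $r^2=\tau\varepsilon^2/(2d+4)$. Here $\sqrt\tau Z$ is the sum of a Poisson$(\tau)$ number of independent vectors as in (i), and $C$ may depend on $\tau$.*

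*In particular, Theorem 5.2 and Corollary 5.3 apply.*

**Proof.** (i) Let $\kappa_0:=(\log n/(n\varepsilon^d))^{1/(d+2)}$. Divide $\mathbb T$ into equal cubes of side $a\in[\kappa_0\varepsilon,2\kappa_0\varepsilon]$. There are at most $n$ cubes, and $na^d\kappa_0^2\ge\log n$. By Chernoff's inequality and the Borel–Cantelli lemma, almost surely for large $n$, the cube containing $x$ holds $n\rho(x)a^d(1+O(\kappa_0))$ samples, uniformly in $x$.

Divide each cube into cells of equal volume, one for each of its samples. For $x\in V_i$ and $y\in V_j$, we then have
$$|V_j|^{-1}=n\rho(y)(1+O(\kappa_0)).$$
Also, $W_{ij}=\mathbf 1[|x-y|\le\varepsilon]$ unless $\big||x-y|-\varepsilon\big|\le2\sqrt d\,a$. Integrating $W_{ij}/|V_j|$ over $y$ gives
$$d_i=n\rho(x)|B_\varepsilon|\big(1+O(\kappa_0+\varepsilon)\big).$$
So $K(x,\cdot)$ has density $W_{ij}|B_\varepsilon|^{-1}(1+O(\kappa_0+\varepsilon))$. It is supported within distance $2\varepsilon$ of $x$ and differs from $G(x,\cdot)$ by $O(\kappa_0+\varepsilon)$ in total variation. With $m_i:=d_i/(n^2|B_\varepsilon|)$, we get $m=\rho^2+O(\kappa_0+\varepsilon)$.

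(ii) The vector $Z$ satisfies the assumptions of Section 2, since a sufficiently high convolution power of the uniform law has a density bounded below on any given ball. Let $K$ and $G$ be the kernels from (i). The new reference kernel is $e^{\tau(G-\mathrm{Id})}$, and $m\,e^{\tau(K-\mathrm{Id})}$ is symmetric. By telescoping, $|K^j-G^j|(x,\cdot)$ has mass at most $Cj(\kappa_0+\varepsilon)$, and it is supported within distance $2j\varepsilon$ of $x$. The integral in Definition 2.1 is therefore at most
$$C(\kappa_0+\varepsilon)\sum_{j\ge1}\frac{\tau^j}{j!}\,j\,e^{2j\varepsilon/r}.$$
The sum is a finite constant, because $\varepsilon/r$ is fixed. $\square$

All cells have volume comparable to $1/n$, so volumes in Theorem 5.2 correspond to fractions of the data points. The graph becomes connected only when $n\varepsilon^d$ is of order $\log n$ [23], so the condition on $\varepsilon$ reaches the connectivity scale. For $\tau<\log2$, MBO leaves every labelling unchanged, while Algorithm 1 with the same diffusion step converges to mean curvature flow.

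### 6.2 Grids

Now let $\mu=1$ and consider the grid $N^{-1}\mathbb Z^d/\mathbb Z^d$, with cubic cells. Let $\Delta_N$ be the centred finite difference Laplacian, the periodic version of the operator in the experiments of [16]. Let $P$ be the average over the stencil $S:=\{z\in N^{-1}\mathbb Z^d:|z|\le\varepsilon\}$, where $\varepsilon<1/2$.

**Proposition 6.2.** *As $N\to\infty$, the following operators are $(r,\kappa)$-consistent with $r,\kappa\to0$.*

*(i) The matrix $P$, if $N^{-1}\ll\varepsilon\ll1$. Here $r$ and $Z$ are as in Proposition 6.1(i), and $\kappa=C/(N\varepsilon)$.*

*(ii) The matrix $e^{h\Delta_N}$, if $N^{-2}\ll h\ll1$. Here $r^2=h$, and $Z$ is centred Gaussian with covariance $2\,\mathrm{Id}$.*

**Proof.** Both matrices are symmetric, so we may take $m=1$. In (i), $K(x,\cdot)$ is uniform on a set that lies between the balls of radii $\varepsilon\pm\sqrt d/N$ around $x$. This gives the claim.

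In (ii), let $\xi$ be the position at time $h$ of the walk on $N^{-1}\mathbb Z^d$ with generator $\Delta_N$, started at zero. By the local central limit theorem and Scheffé's lemma, the law of $\xi/r$, spread uniformly over the rescaled cells, converges to that of $Z$ in total variation. The convergence is uniform under shifts of size $O(1/(Nr))$, and projection to $\mathbb T$ does not increase total variation. Moreover,
$$\mathbb Ee^{\gamma\xi_1/r}=\exp\Big(2N^2r^2\Big(\cosh\frac\gamma{Nr}-1\Big)\Big)$$
stays bounded for each fixed $\gamma$. The Cauchy–Schwarz inequality then accounts for the exponential weight in Definition 2.1. $\square$

The last result describes what other thresholds can achieve. Its first part uses a blockade, a device familiar from threshold voter models [7].

**Proposition 6.3.** *Consider (1.1) with the matrix $P$.*

*(i) Let $U_k\equiv1/2$. If $u_0$ is constant within distance $\varepsilon\,\#S$ of a vertex, then this vertex never changes its label.*

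*(ii) Let $N\varepsilon\ge1$ be constant as $N\to\infty$. There are $T>0$ and a smooth $w_0$, whose zero level set evolves smoothly on $[0,T]$, with the following property. If $u_0=\mathbf 1[w_0>0]$ on the vertices, then for every choice of thresholds,*
$$\liminf_{N\to\infty}\ \max_{kh\le T}\big\|u_k-\mathbf 1[w(kh,\cdot)>0]\big\|_{L^1}>0.$$

**Proof.** (i) Let $\Sigma$ be the set of sums of subsets of $S$. It contains $0$ and lies within distance $\varepsilon\,\#S$ of $0$. For $x\in\Sigma$ and $z\in S$, at least one of $x\pm z$ belongs to $\Sigma$. Since $S=-S$ and $0\in S$, more than half of $x+S$ lies in $\Sigma$. Hence labels that are constant on a translate of $\Sigma$ never change there.

(ii) Choose $\mathbf n\in\mathbb Z^d$ with $\mathbf n_2\ne0$ such that $z\mapsto\mathbf n\cdot z$ is injective on the fixed set $NS$. Let
$$f(x):=\mathbf n\cdot x+\alpha\sin(2\pi x_1),\qquad\alpha:=\frac1{100N\varepsilon},\qquad w_0:=\sin(2\pi f).$$
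The zero set of $w_0$ consists of the periodic graphs $\{f=j/2\}$, $j\in\mathbb Z$. They evolve smoothly on some interval $[0,T]$, on which the classical and level set flows agree [11]. The function $\mathbf n\cdot x$ solves the heat equation on each evolving graph. By the strong maximum principle, each graph stays in its slab $|\mathbf n\cdot x-j/2|\le\alpha$, and at time $T$ the oscillation of $\mathbf n\cdot x$ on it is strictly less than $2\alpha$. In particular, $|\{w(t,\cdot)>0\}|\in[\frac12-2\alpha,\frac12+2\alpha]$.

Since $4\pi\alpha N\varepsilon<1$, the order of the numbers $f(x+z)$, $z\in S$, does not depend on $x$. Every threshold in $(0,1)$ asks for at least $i$ neighbours with label $1$, for some $1\le i\le\#S$. It therefore maps $\{f>c\}$ to a lattice translate of itself, with a shift independent of $c$. The same holds for $\{f<c\}$. By induction, as long as its volume has remained in $[2/5,3/5]$, the class $\{u_k=1\}$ consists of the vertices in
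$$\bigcup_{j\in\mathbb Z}\big\{x:\ f(x+y_k)>j,\ \ f(x+y_k')<j+\tfrac12\big\}$$
for some lattice vectors $y_k,y_k'$. Indeed, since $\alpha\le1/100$, the volume bound makes the bands and the gaps between them much wider than the stencil for large $N$. Each stencil then meets at most one boundary.

Suppose the error tends to zero along a subsequence. Then the volume condition holds up to time $T$ for large $N$. Passing to a further subsequence, we find that $\{w(T,\cdot)>0\}$ is bounded by translates of the initial graphs. On these, $\mathbf n\cdot x$ has oscillation $2\alpha$, which is a contradiction. $\square$

Thus, for local voting on a grid with $\varepsilon\to0$, thresholds that produce mean curvature flow exist if and only if the number of neighbours diverges. In the range $N^{-1}\ll\varepsilon\ll N^{-d/(d+1)}$, part (i) shows that the threshold $1/2$ produces no motion in the limit, while Algorithm 1 produces the correct flow.

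## 7 Conclusions and outlook

Pinning in the MBO scheme is caused by the fixed threshold. One random number per step, shared by all vertices, restores convergence to mean curvature flow. The labels remain binary and the diffusion step is unchanged. Two mechanisms drive the proof. Reversibility turns the errors of the graph into a small multiple of a perimeter, and the random threshold produces a perimeter term of the opposite sign that absorbs them. The exponents in (3.1) are probably not optimal, and we have not tested the algorithm numerically.

Two extensions remain open.

**Data fidelity and manifolds.** We have treated the flow of a weighted perimeter on the torus, with training data entering only through the initial labels. A fidelity term as in [16] would add a forcing to (2.1), and the time change in Section 4 would then have to be adapted. An extension to data on a closed manifold would require a curved version of the estimates in Section 3.

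**More than two classes.** The proof uses the comparison principle and the fact that a single offset describes the displacement of the whole interface. Neither is available at junctions between three classes. We do not know whether randomised thresholds remove pinning in that setting.
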